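# Control of Unknown Pure Feedback Systems with Pure State Constraints: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the main theorem of Mishra and Verma (arXiv:2210.04211), which asserts boundedness, constraint satisfaction and accurate tracking for unknown pure feedback systems whose constraints depend on state and time. That theorem is false, so it has no proof at full strength. Its controller fails on a scalar integrator with any nonzero constant disturbance, and its hypotheses admit a double integrator that no input can keep within the constraints. A corrected theorem is proved for a different controller. It assumes regular constraints, a margin for the reference and the initial state, control authority at each stage, and explicit feasibility inequalities. The dynamics and the control directions remain unknown. The proof is one first-contact argument, with no Lyapunov function, neural network or observer. The ultimate tracking error can be made arbitrarily small for systems of order one or two. An example shows that this can be impossible for order three.

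*Index Terms:* backstepping, counterexample, feasibility, pure state constraint, unknown control direction.

## I. Introduction

Safety requirements and physical limits restrict the states of most controlled systems. In [2], Tee *et al.* enforced output constraints with barrier Lyapunov functions (BLFs). In [3], Tee and Ge extended the method to state constraints, subject to feasibility conditions. In [4], Zhao and Song handled such constraints by transforming the states.

A *pure state constraint* is a bound that depends on the state as well as on time. In [1], Mishra and Verma studied these constraints for unknown pure feedback systems, combining BLFs, neural networks, disturbance observers and Nussbaum gains [5]. Their Theorem 1 has no controllability or feasibility hypothesis. State-dependent constraints are also studied in [6].

Funnel control [7] and approximation-free prescribed performance control [8] avoid estimating the plant. The work closest to the positive result below is that of Mishra and Jagtap [9]. They use bounded virtual controls, bounds on their derivatives, and a contradiction at the first violation time. Their plants are affine at each stage with positive gains, and their error bounds depend only on time. They also enforce a prescribed input bound, which is not done here.

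The proof below follows the same first-violation strategy, and it borrows two devices for unknown control directions. Periodic feedback goes back to Drakunov [10], and the orientation functions of Zhang and Yang [11] serve a similar purpose. A static oscillating function of a barrier variable is used by Berger, Ilchmann and Ryan [12].

The contributions are as follows.

1. Theorem 1 of [1] is disproved in two independent ways. Both its controller and its hypotheses have to change.
2. A corrected theorem is proved under Assumptions 1–4 below. Dividing each state by its constraint and starting every error at zero lets one argument cover all stages. The feasibility conditions need no recursion.
3. Examples show that neither type of feasibility inequality can be dropped, and that the accuracy for order three is optimal in the worst case, up to a constant factor.

**Table I. Comparison of the two statements**

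| | Claim of [1] | Theorem 1 below |
|---|---|---|
| Controller | adaptive, with network and observer | time-varying state feedback |
| Authority and feasibility | not assumed | assumed |
| Initial state | inside the error constraints | inside the state constraints, with a margin |
| Ultimate error | arbitrarily small | explicit bound, arbitrarily small if $n\le2$ |

Section II states the problem, the counterexamples and the new assumptions. Section III constructs and analyses the controller. Section IV proves the corrected theorem. Section V gives examples, and Section VI concludes.

The following notation is used.

- $\mathbb N_m=\{1,\dots,m\}$, which is empty if $m\le0$.
- $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_n$.
- $\mathcal N(\zeta)=\zeta^2\cos\zeta$.
- In statements containing $\pm$ and $\mp$, the upper signs go together, as do the lower signs.

## II. System Description and Problem Statement

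The plant is

$$
\dot x_i=F_i:=f_i(\bar x_i,x_{i+1})+\beta_ix_{i+1}+d_i(\bar x_i,t),\qquad i\in\mathbb N_n, \tag{1}
$$

with input $u=x_{n+1}$ and output $y=x_1$. The $\beta_i$ are constants. The unknown functions $f_i$ and $d_i$ are continuous, and the $d_i$ are bounded. The constraints are

$$
|x_i|<\Psi_i(\bar x_i,t),\qquad i\in\mathbb N_n, \tag{2}
$$

where the $\Psi_i$ are known.

*Problem Statement:* Given a reference $y_d$, find a controller for which (i) all closed-loop signals are bounded, (ii) the constraints (2) hold for all $t\ge0$, and (iii) $y-y_d$ approaches a small neighbourhood of zero.

### A. The original claim and two counterexamples

The design of [1] uses errors $z_i=x_i-\vartheta_{i-1}$, where $\vartheta_0=y_d$ and $|\vartheta_i|<A_i$. The error bounds are $\psi_i=\Psi_i-A_{i-1}$. Its input has the form

$$
u=\mathcal N(\zeta_n)\alpha_n,\qquad \dot\zeta_n=\alpha_n. \tag{3}
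$$

Theorem 1 of [1] asserts (i)–(iii), counting $\zeta_n$ among the bounded signals, under these hypotheses:

- the $f_i$ are smooth and $\beta_i\ne0$;
- the $d_i$ and their time derivatives are bounded;
- the time derivatives of $\partial\psi_i/\partial x_j$ are bounded when the state is bounded;
- $|z_i|<|\psi_i|$ at $t=0$.

For $n=1$, $\beta_1=1$, $\psi_1=1$ and $y_d=0$, the rest of that controller reads

$$
\begin{aligned}
\alpha_1&=\frac{kx^2}{1-x^2}+\hat W^T\phi+\hat\varepsilon+\frac{k_\varepsilon^4}{8}+\frac12,
&\hat\varepsilon&=\hat\delta-\frac{k_\varepsilon}{2}\log(1-x^2),\\
\dot{\hat W}&=\lambda_1\big(\phi-(k_\varepsilon^2+\eta)\hat W\big),
&\dot{\hat\delta}&=-k_\varepsilon(\hat W^T\phi+u+\hat\varepsilon).
\end{aligned}
$$

The gains are positive, and $\phi$ is a vector of Gaussian functions of $x$ and a filtered copy of $u$. The filter is not specified in [1]. Any smooth finite-dimensional filter without feedthrough is allowed here.

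**Proposition 1 (the controller fails).** Let $\dot x=u+c$ with a constant $c\ne0$. Take $\Psi_1=2$, $A_0=1$, $y_d=0$ and $|x(0)|<1$. The hypotheses of [1] hold. Yet for all gains, networks and initial controller states, some closed-loop signal is unbounded on the maximal interval of existence.

*Proof.* The hypotheses hold because $f_1=0$, $\beta_1=1$, $d_1=c$ and $\psi_1=1$.

Suppose that all signals are bounded. Since $\hat\varepsilon-\hat\delta$ is bounded, $|x|$ stays away from $1$. The closed-loop state therefore remains in a compact subset of the region where its vector field is smooth, so the solution exists for all $t\ge0$. By (3), $u=\mathcal N(\zeta_1)\dot\zeta_1$. Hence

$$
x(t)-x(0)-\int_{\zeta_1(0)}^{\zeta_1(t)}\mathcal N(\zeta)\,d\zeta=ct .
$$

The left side is bounded and the right side is not. ∎

**Proposition 2 (no controller can succeed).** Let $\dot x_1=x_2+3$ and $\dot x_2=u$. Take $\Psi_1=\Psi_2=2$, $A_0=A_1=1$, $y_d=0$ and $x(0)=0$. The hypotheses of [1] hold, but no input maintains (2) on $[0,2]$.

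*Proof.* Here $f_i=0$, $\beta_i=1$, $\psi_i=1$, and the disturbances are constant. Also $z_1(0)=0$ and $|z_2(0)|=|\vartheta_1(0)|<1$. If $|x_2|<2$ on $[0,2]$, then $\dot x_1>1$ there, so $x_1(2)>2$. ∎

*Remark 1:* Two steps of the original proof fail. First, Lemma 1 of [1] is used to bound $\zeta$ for all time from an inequality of the form

$$
0\le V(t)\le\kappa_1+\int_0^te^{-\kappa_2(t-\tau)}\big(\beta_0\mathcal N(\zeta)+1\big)\dot\zeta\,d\tau .
$$

Take $V=0$, $\kappa_1=\kappa_2=\beta_0=1$ and $\zeta=(1+t)^{1/3}$. Then $|(\mathcal N(\zeta)+1)\dot\zeta|\le2/3$, so the inequality holds although $\zeta$ is unbounded. Psillakis [13] pointed out this limitation of such lemmas.

Second, Lemma 2 of [1] is used to obtain $\beta_i\vartheta_i\le\beta_iv_i^{(1)}$ for an unsaturated signal $v_i^{(1)}$. Since $|\vartheta_i|<A_i$, this is impossible whenever $\beta_iv_i^{(1)}\le-|\beta_i|A_i$. □

### B. Assumptions for the corrected theorem

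*Assumption 1 (regular constraints):* There are a box $B=\prod_i(-R_i,R_i)$ and a constant $\kappa\in[0,1)$ with the following properties on $B\times[0,\infty)$. Each $\Psi_i$ is $C^1$ with bounded first derivatives, and $0<\inf\Psi_i\le\Psi_i\le R_i$. For $i\in\{1,n\}$, $|\partial\Psi_i/\partial x_i|\le\kappa$.

Define the normalized states and the admissible set by

$$
s_i=\frac{x_i}{\Psi_i(\bar x_i,t)},\qquad
X=\{(x,t)\in B\times[0,\infty):|s_i|<1\ \ \forall i\in\mathbb N_n\}.
$$

By the quotient rule, along (1),

$$
\dot s_i=G_i:=\frac1{\Psi_i}\Big[F_i-s_i\Big(\frac{\partial\Psi_i}{\partial t}+\sum_{j\le i}\frac{\partial\Psi_i}{\partial x_j}F_j\Big)\Big]. \tag{4}
$$

For $i<n$, the functions $F_i$ and $G_i$ do not involve $u$ and are bounded on $X$. Fix constants $M_i\ge\sup_X|G_i|$ for $i\in\mathbb N_{n-1}$.

*Assumption 2 (admissible reference):* The reference is $C^1$ and $|y_d|<R_1$. There are constants $b\in(0,1)$ and $M_0$ such that $r=y_d/\Psi_1(y_d,t)$ satisfies $|r|\le b$ and $|\dot r|\le M_0$.

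*Assumption 3 (control authority):*

(a) For each $i\in\mathbb N_{n-1}$ there are an unknown sign $\sigma_i\in\{-1,1\}$ and a constant $m_i\in(0,M_i]$ such that

$$
\sigma_i\operatorname{sgn}(s_{i+1})\,G_i\ge m_i\quad\text{at all points of $X$ with } |s_{i+1}|\ge b. \tag{5}
$$

(b) For each $C>0$ there are numbers $u^+$ and $u^-$ such that $\pm\big(f_n(x,u^\pm)+\beta_nu^\pm\big)\ge C$ for all $x\in B$.

*Assumption 4 (feasibility):*

$$
m_1>M_0\quad\text{if } n\ge2,\qquad\qquad m_{i+1}>\frac{8\pi M_i}{1-b}\quad\forall i\in\mathbb N_{n-2}. \tag{6}
$$

*Remark 2:* Assumption 3(a) says that the two ends of the allowed range of $x_{i+1}$ drive $s_i$ in opposite directions. Assumption 3(b) holds, for example, if $f_n$ is bounded and $\beta_n\neq0$. It also holds if $f_n$ is $C^1$ and $|\partial f_n/\partial u+\beta_n|$ has a positive lower bound. Assumption 4 asks each stage to be fast enough to follow the preceding one. □

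The only external result needed is the standard existence and continuation theorem [14, Ch. II]. Let a vector field be continuous on a relatively open set $O\subset\mathbb R^n\times[0,\infty)$ containing $(x(0),0)$. Then a maximal $C^1$ solution exists on some interval $[0,t_f)$. If a maximal solution has $t_f<\infty$, its graph lies in no compact subset of $O$.

## III. Robust Backstepping Controller

Throughout this section, Assumptions 1–4 hold and

$$
x(0)\in B,\qquad |s_i(0)|\le b\quad\forall i\in\mathbb N_n. \tag{7}
$$

### A. Selection of the gains

For gains $\lambda>0$ and $k_1,\dots,k_n$, put $D_0=M_0+2\lambda$ and $D_i=2k_iM_i$ for $i\in\mathbb N_{n-1}$. Choose the gains so that

$$
k_i>\frac{4\pi}{1-b}\quad\forall i\in\mathbb N_n,\qquad\qquad D_{i-1}<m_i\quad\forall i\in\mathbb N_{n-1}. \tag{8}
$$

Condition (6) says exactly that such a choice exists. There is no upper limit on $k_{n-1}$ or $k_n$.

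### B. Controller design

Let $a=(1+b)/2$ and $\varphi_i=\arcsin(s_{i+1}(0)/a)$ for $i\in\mathbb N_{n-1}$. Define the virtual controls $v_i$, the errors $w_i$ and the input by

$$
\begin{aligned}
v_0&=(1-e^{-\lambda t})\,r+e^{-\lambda t}s_1(0),\\
w_i&=k_i(s_i-v_{i-1}), && i\in\mathbb N_n,\\
v_i&=a\sin(\varphi_i+w_i), && i\in\mathbb N_{n-1},\\
u&=\mathcal N\big(\tan(w_n/4)\big).
\end{aligned} \tag{9}
$$

This law does not use $f_i$, $d_i$, $\beta_i$ or $\sigma_i$. It gives $|v_i|\le a$ for $0\le i<n$, and $w_i(0)=0$ for all $i$. The closed-loop vector field is continuous on the relatively open set

$$
O=\{(x,t)\in B\times[0,\infty):|w_n|<2\pi\},
$$

which contains the initial point.

### C. Stability analysis

The idea is to find, on each side of zero, a value of $w_i$ at which the control pushes $w_i$ back. The controller need not know these values.

By (4), on $X$ the function $G_n$ equals $\gamma F_n$ plus a bounded term independent of $u$, where

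$$
\gamma=\frac{1-s_n\,\partial\Psi_n/\partial x_n}{\Psi_n}\ge\frac{1-\kappa}{R_n}.
$$

Since $d_n$ is bounded, Assumption 3(b) gives numbers $u^\pm$ with

$$
\pm G_n>D_{n-1}\quad\text{on $X$ when } u=u^\pm. \tag{10}
$$

On each of the intervals $(-2\pi,0)$ and $(0,2\pi)$, the function $a\sin(\varphi_i+w)$ takes both values $a$ and $-a$, because $|\varphi_i|<\pi/2$. On each of them, $\mathcal N(\tan(w/4))$ takes every real value. We can therefore fix $-2\pi<p_i^-<0<p_i^+<2\pi$ such that

$$
w_i=p_i^\pm\ \Rightarrow\ v_i=\mp\sigma_ia\quad(i<n),\qquad\qquad
w_n=p_n^\pm\ \Rightarrow\ u=u^\mp. \tag{11}
$$

**Lemma 1.** Along every maximal closed-loop solution, $p_i^-<w_i(t)<p_i^+$ for all $i\in\mathbb N_n$ and $t\in[0,t_f)$.

*Proof.* Otherwise, let $T>0$ be the first time at which any of these inequalities fails, say $w_i(T)=p_i^\pm$. Since this value is reached from inside,

$$
\pm\dot w_i(T)\ge0. \tag{12}
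$$

All quantities below are evaluated at $T$.

**Step 1: the state is admissible.** Every $|w_j|$ is less than $2\pi$, so (8) gives

$$
|s_j-v_{j-1}|<\frac{2\pi}{k_j}<\frac{1-b}2=1-a=a-b. \tag{13}
$$

Since $|v_{j-1}|\le a$, we have $|s_j|<1$ for all $j$. Thus $(x(T),T)\in X$.

**Step 2: $|\dot v_j|\le D_j$ for $0\le j<n$.** Differentiating $v_0$ gives $|\dot v_0|\le M_0+2\lambda=D_0$. For $j\in\mathbb N_{n-1}$, induction and $D_{j-1}<m_j\le M_j$ give

$$
|\dot v_j|\le k_j\big(|G_j|+|\dot v_{j-1}|\big)\le k_j(M_j+D_{j-1})\le D_j .
$$

**Step 3: the error is pushed back.** If $i<n$, then $v_i=\mp\sigma_ia$ by (11). By (13), $s_{i+1}$ has the same sign as $v_i$, and $|s_{i+1}|>b$. Hence (5) and (8) give $\mp G_i\ge m_i>D_{i-1}$. If $i=n$, then (10) and (11) give $\mp G_n>D_{n-1}$. In both cases,

$$
\pm\dot w_i=k_i\big(\pm G_i\mp\dot v_{i-1}\big)<k_i(-D_{i-1}+D_{i-1})=0,
$$

which contradicts (12). ∎

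## IV. Boundedness and Convergence

**Theorem 1.** Consider the plant (1) under Assumptions 1–4, with an initial state satisfying (7). Apply the controller (9) with gains satisfying (8). Then every maximal closed-loop solution exists on $[0,\infty)$, and the following hold for all $t\ge0$.

i) All closed-loop signals are bounded: $|x_i|<R_i$, $|v_i|\le a$, $|w_i|<2\pi$ and $|u|\le U$. The constant $U$ does not depend on the initial state.

ii) The constraints hold with a uniform margin:

$$
|x_i|\le\theta\,\Psi_i(\bar x_i,t),\qquad \theta:=a+\frac{2\pi}{\min_jk_j}<1 .
$$

iii) The tracking error satisfies

$$
|y-y_d|\le\frac{R_1}{1-\kappa}\Big(\frac{2\pi}{k_1}+2e^{-\lambda t}\Big). \tag{14}
$$

For $n\le2$, the gain $k_1$ can be arbitrarily large. For $n\ge3$, it can be any number strictly between $4\pi/(1-b)$ and $m_2/(2M_1)$.

**Proof i).** By Lemma 1, (13) holds throughout $[0,t_f)$. Hence $|s_i|\le\theta<1$ and $|x_i|\le\theta R_i$. Also $w_n\in[p_n^-,p_n^+]$. If $t_f$ were finite, these bounds would confine the graph of the solution to a compact subset of $O$. Therefore $t_f=\infty$.

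Let $U$ be the maximum of $|\mathcal N(\tan(w/4))|$ over $[p_n^-,p_n^+]$. The choice of $p_n^\pm$ did not involve $x(0)$, so neither does $U$. The bounds on $v_i$ and $w_i$ follow from (9) and Lemma 1.

**Proof ii).** This is the inequality $|s_i|\le\theta$ just obtained.

**Proof iii).** By (13) and the definition of $v_0$,

$$
|s_1-r|\le|s_1-v_0|+e^{-\lambda t}|s_1(0)-r|\le\frac{2\pi}{k_1}+2e^{-\lambda t}.
$$

Moreover,

$$
y-y_d=(s_1-r)\Psi_1(y,t)+r\big(\Psi_1(y,t)-\Psi_1(y_d,t)\big).
$$

Assumptions 1 and 2 now give $|y-y_d|\le R_1|s_1-r|+\kappa|y-y_d|$, and (14) follows. The permitted range of $k_1$ is read off from (8). ∎

## V. Examples and Discussion

### A. Checking the assumptions

Let $n\in\{2,3\}$, and take

$$
\Psi_i=1+0.1\cos(t+x_1+\dots+x_i),\qquad y_d=\tfrac14\sin t .
$$

Consider any plant (1) with $|f_i|+|d_i|\le1$, $|\beta_1|=10$ and $\beta_n\ne0$. The signs of the $\beta_i$ are unknown. Assumptions 1, 2 and 3(b) hold with $R_i=1.1$, $\kappa=0.1$, $b=1/2$ and $M_0=1$.

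On $X$ we have $|F_1|\le12$, so $|G_1|\le(12+1.3)/0.9<15$. If $|s_2|\ge1/2$, then $|x_2|\ge0.45$. With $\sigma_1=\operatorname{sgn}\beta_1$, the left side of (5) is then at least $(0.9\cdot3.5-0.1)/1.1>2$. We may therefore take $M_1=15$, $m_1=2$ and $\lambda=0.4$.

For $n=2$, Theorem 1 applies with any $k_1,k_2\ge26$.

For $n=3$ and $|\beta_2|\ge100$, the same estimate at the second stage gives

$$
\frac{0.9\,(0.45|\beta_2|-1)-1.3}{1.1}\ge\frac{|\beta_2|}3=:m_2 .
$$

Theorem 1 then applies whenever all $k_i\ge26$ and $|\beta_2|>90k_1$. The numerical constants are conservative, and for $n\ge3$ they require a wide separation of speeds.

### B. Limits on any improvement

The form of the restrictions is nevertheless forced. In the next proposition $\Psi_i=R_i=1$ and $\kappa=0$, so $s_i=x_i$ and $G_i=F_i$. An input may be any locally integrable function, chosen with full knowledge of the plant.

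**Proposition 3.** Each of the following occurs for systems satisfying Assumptions 1–3 and (7).

(a) For $n=2$ and any given ratio $M_0/m_1>1$, the quantity $\limsup_{t\to\infty}|y-y_d|$ has a positive lower bound independent of the input.

(b) For $n=3$, $M_0=0$ and any given positive ratio $m_2/M_1\le b^3/(2(1-b))$, no input maintains (2).

(c) For $n=3$, $M_0=0$, $b=1/2$ and any given positive ratio $m_2/M_1$, every input that maintains (2) gives

$$
\limsup_{t\to\infty}|y-y_d|\ge\frac{M_1}{640\,m_2}.
$$

*Proof.* (a) Take $\dot x_1=h(x_2)$, $\dot x_2=u$ and $x(0)=0$. Here $h$ is smooth, $|h|\le1$, and $h(x_2)=\operatorname{sgn}x_2$ for $|x_2|\ge b$. Then $m_1=M_1=1$. Let $y_d=b\sin\omega t$ with $M_0=b\omega>1$, and choose $\tau>0$ with $\Delta:=b\sin\omega\tau-\tau>0$.

During the first $\tau$ time units of each period, $y_d$ rises by $b\sin\omega\tau$, while $y$ rises by at most $\tau$. Hence $\limsup|y-y_d|\ge\Delta/2$.

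(b) Take $\dot x_1=\beta_1x_2$, $\dot x_2=\beta_2x_3$ and $\dot x_3=u$, with $\beta_1,\beta_2>0$, $y_d=0$ and $x(0)=(b,b,0)$. Then $M_i=\beta_i$ and $m_i=b\beta_i$ for $i=1,2$. If (2) holds, then $\ddot x_1\ge-\beta_1\beta_2$. Therefore

$$
x_1(b/\beta_2)\ge b+\frac{b^2\beta_1}{2\beta_2}=b+\frac{b^3M_1}{2m_2}\ge1,
$$

which contradicts (2).

(c) In the preceding system, take $x(0)=0$ and replace the first equation by $\dot x_1=\beta_1(x_2+\frac14\sin\omega t)$, with $\omega=16\beta_2$. Then $M_1=5\beta_1/4$, $m_1=\beta_1/4$ and $m_2=\beta_2/2$. Also

$$
\ddot x_1=\beta_1\beta_2\,(x_3+4\cos\omega t).
$$

Multiply by $\cos\omega t$ and average over $[0,T]$. Under (2), $|x_3|<1$ and both $x_1$ and $\dot x_1$ are bounded. Two integrations by parts give

$$
-\frac{\omega^2}T\int_0^Tx_1\cos\omega t\,dt\ge\beta_1\beta_2-O(1/T).
$$

Thus $\limsup|x_1|\ge\beta_1\beta_2/\omega^2=M_1/(640\,m_2)$. ∎

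*Remark 3:* By (a), the threshold $M_0$ in (6) cannot be lowered by any constant factor. By (b), for $b\ge1/2$ the constant $8\pi$ cannot be replaced by a number below $1/16$, whatever controller is used. When the system in (c) satisfies Assumption 4, Theorem 1 achieves every ultimate error bound above $4\pi M_1/m_2$. This matches the lower bound up to an absolute factor. These are worst-case statements, and (6) need not be necessary for an individual plant. □

## VI. Conclusion

Theorem 1 of [1] is false as stated. Its controller cannot reject a constant disturbance on an integrator while keeping its signals bounded, and its hypotheses allow constraints that no input can meet. Under Assumptions 1–4 and the initial margin (7), the explicit controller (9) gives bounded signals, satisfies the pure state constraints and achieves the tracking bound (14). All three conclusions follow from one invariance lemma. The best constant in the second feasibility inequality and the effect of measurement noise on the oscillating feedback are not determined here.
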